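# Exact Learning from Behavior Traces Survives One Hidden Bit and, under LPN, Collapses at One Hidden Trit

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy-trajectory observations (PTOs) show every read, write and move of an expert while withholding its internal state. We determine how much state an expert can withhold before such traces lose their worst-case computational value. Our learner sees the entire state except for one register. If the register has **two** values, a polynomial-time algorithm learns every expert exactly, at all input lengths, from quadratically many counterexample traces. If the register has **three** values, traces can be worthless. Assuming polynomial hardness of learning parity with noise (LPN) at some inverse-polynomial noise rate, every Turing machine compiles, with polynomial overhead, into a deterministic expert that computes the same function and whose traces on adaptively chosen inputs can be simulated from outputs and running times alone. No polynomial-time learner, differentiable or otherwise, gains from watching this expert. The construction extends to every non-nilpotent group of register updates, under LPN over a prime field determined by the group. Registers updated by a fixed $p$-group remain learnable unconditionally.

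## 1 Introduction

A worked example should teach more than a bare answer. Learning theory supports this intuition when the example is complete. If a trace displays the control state of a Turing machine at every step, a learner can read off the transition table. Next-token predictors likewise learn efficiently from complete traces (Malach, 2024; Joshi et al., 2025).

Real demonstrators keep something to themselves. Papazov and Flammarion (2025) model this with policy-trajectory observations (PTOs), which record reads, writes and moves but omit the state. They show that exhaustive search identifies computable functions from PTOs in the limit. Papazov, D'Angelo and Flammarion (2026) then train Differentiable Finite-State Transducers (DFSTs) on a few PTOs and extract exact controllers for arithmetic and universal simulation. Their framework rests on the premise that visible behavior is informative enough for an efficient learner.

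Classical lower bounds say little about this premise. Finite automata are cryptographically hard to learn (Kearns and Valiant, 1994), so some experts are hard to imitate. Those experts, however, never use their tape. A general algorithm must keep nearly all of its working memory in view, because a controller with polynomially many states holds only logarithmically many bits. Must this exposure help the learner? If not, how little hidden state cancels the benefit?

**Almost Complete Observations.** We split the expert's state into a visible *control* and a hidden *register* with $w$ values. The case $w=1$ is full state supervision, and a trivial control gives ordinary PTOs. This scale measures how incomplete a demonstration is.

**Uninformative Traces.** We call an implementation *opaque* if its traces can be simulated from its outputs and running times. This is much stronger than being hard to learn. Whatever an efficient observer extracts from an opaque expert, it could have obtained without watching.

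Our answer is a sharp threshold:

> **One Hidden Bit: Every Expert Is Exactly Learnable in Polynomial Time.**
>
> **One Hidden Trit + LPN: Every Algorithm Has an Opaque Implementation.**

**Main Contributions.**

1. **Exact Learning with One Hidden Bit.** For $w=2$, we learn every expert from $O(N^2)$ counterexample traces, where $N$ counts control–symbol pairs. The result is unconditional (Theorem 3.1).

2. **Opaque Implementations with One Hidden Trit.** Under LPN, every Turing machine has an opaque implementation with $w=3$ (Theorem 4.1). One deterministic agent serves all input lengths and never errs. The conclusion also holds for ordinary PTOs, which show less.

3. **A Register That Replenishes Its Own Noise.** LPN encryption needs fresh secret noise, which a deterministic three-valued register can neither draw nor store. We show how to spend one supply of noise on computing two new ones (Proposition 4.3).

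4. **A Classification of Reversible Registers.** Registers updated by a fixed $p$-group are learnable. Under LPN over prime fields, every non-nilpotent group allows opacity. This settles all transitive groups on a register of prime-power size (Corollary 4.6).

**Remark.** Opaque experts are specially constructed, so our results are consistent with successful learning from natural experts. The learner may choose inputs but may not tamper with a running computation. Our learning algorithms use linear algebra, and we claim no positive guarantee for gradient descent.

**Paper Organization.** Section 2 defines the model. Section 3 presents the learners, and Section 4 presents the opaque compiler. Appendix A discusses related work. The remaining appendices contain the proofs.

## 2 Preliminaries

### 2.1 Annotated Policy-Trajectory Observations

A *grid agent* is a finite-state transducer on $\mathbb Z^2$ with alphabet $\Sigma$. At each step it reads the current cell, writes a symbol, and either moves to a neighboring cell or stops. Let $\mathbb M$ denote these five motions.

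**Definition 2.1 (Split Agent).** A *split agent* is a grid agent with state set $C\times R$. Each *letter* $a=(c,x)\in\mathcal A=C\times\Sigma$ has a response map and an update map
$$\psi_a:R\to\Sigma\times\mathbb M\times C,\qquad \varphi_a:R\to R .$$
In state $(c,r)$, on reading $x$, the agent writes, moves and changes control as $\psi_a(r)$ prescribes. It then replaces $r$ by $\varphi_a(r)$. The *annotated PTO* of a run lists its letters and responses. We write $N=|\mathcal A|$ and $w=|R|$. If all updates lie in a permutation group $G\le \mathrm{Sym}(R)$, we speak of a *$G$-agent*.

**Definition 2.2 (Exact Learning).** The learner knows $C$, $\Sigma$ and the initial control, and maintains a controller. A *counterexample* is a finite prefix of the expert's annotated PTO, on any valid input, that differs from the controller's own run. The learner *succeeds with $M$ counterexamples* if no adversary can supply more than $M$ of them.

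When no counterexample remains, the controller reproduces the expert on every valid input, whatever its length.

### 2.2 Opaque Compilers

A *program* $P$ is a Turing machine with one semi-infinite tape over $\{0,1,\text{blank}\}$. It starts at cell $0$ on an input $z\in\{0,1\}^+$. If it halts, it does so at cell $0$, and its output $P(z)$ is the word before the first blank. Every Turing machine takes this form with polynomial overhead. Let $t_P(z)$ be the running time.

We compare two oracles, each queried with an input $z$ and a budget $b$ written in unary:

- $\mathsf{Trace}_T(z,b)$ returns the first $b$ steps of the annotated PTO of the agent $T$.
- $\mathsf{IO}_P(z,b)$ returns $(P(z),t_P(z))$ if $t_P(z)\le b$, and "running" otherwise.

Throughout, $n$ is a sufficiently large security parameter, and *negligible* means $n^{-\omega(1)}$.

**Definition 2.3 (Opaque Compiler).** An *opaque compiler* is a randomized algorithm that, in time $n^{O(1)}$, maps $n$ and a program $P$ with at most $n$ states to a split agent $T$ over a fixed alphabet. It must have two properties.

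1. *Exactness.* For all coins of the compiler and all $z$, the agent $T$ halts exactly when $P$ does. It then outputs $P(z)$ within $(n+|z|+t_P(z))^{O(1)}$ steps.
2. *Simulation.* There is a stateful randomized polynomial-time simulator that answers each query $(z,b)$ using only $\mathsf{IO}_P(z,b)$ and its own memory. For every sequence of programs, polynomial-size oracle circuits distinguish it from $\mathsf{Trace}_T$ with only negligible advantage.

**Assumption 2.4 ($\mathrm{LPN}_\ell$).** Let $\ell$ be prime. For some integer $c_0$, the following holds as $L\to\infty$, with $d=L^{c_0}$ and a uniform secret $s\in\mathbb F_\ell^d$. Polynomial-size circuits cannot distinguish polynomially many independent samples $(a,\langle s,a\rangle+e)$ from uniform samples with non-negligible advantage. Here $a$ is uniform, and $e$ is a uniform nonzero element with probability $1/L$ and zero otherwise.

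This is the usual assumption with noise rate $d^{-\delta}$ for some $\delta>0$ (Blum et al., 1993; Jain et al., 2021). It yields one-way functions and therefore pseudorandom functions, or PRFs (Håstad et al., 1999; Goldreich et al., 1986).

## 3 Learnable Registers

**Theorem 3.1 (One Hidden Bit).** *Split agents with $w=2$ are exactly learnable with $2(N+2)^2$ counterexamples. Each update takes time polynomial in $N$ and the length of the counterexample. The learned controller is a grid agent with at most $2|C|(N+1)$ states.*

The controller is therefore a DFST with weights in $\{0,1\}$, by the universality theorem of Papazov et al. (2026).

A hidden bit equals the value of its last reset plus the parity of later flips. The learner does not know which letters reset, so it suspects all of them. A linear inconsistency then proves that the most recent suspect is not a reset.

Larger registers remain learnable when their algebra is simple enough.

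**Theorem 3.2 ($p$-Group Registers).** *Fix $w$ and a $p$-group $G\le\mathrm{Sym}(R)$. Then $G$-agents are exactly learnable in polynomial time with $wN^w$ counterexamples.*

Appendix B proves both theorems.

## 4 Opaque Registers

**Theorem 4.1 (Opaque Compilation).** *For every non-nilpotent group $G\le\mathrm{Sym}(R)$, there is a prime $\ell$ dividing $|G|$ such that $\mathrm{LPN}_\ell$ yields an opaque compiler into $G$-agents. For $G=S_3$ acting on three values, $\ell=2$. The response maps of the compiled agent depend only on $n$.*

All information about the program thus resides in the register updates.

### 4.1 Constructing the Compiler

A five-valued register can evaluate logarithmic-depth circuits (Barrington, 1989), and hence suitable PRFs. No such simulation is known for the solvable group $S_3$. We start from a weaker ability.

Fix a secret $\omega\in\mathbb F_\ell^D$ and an integer $m$. A *term* is the indicator of a system of at most $m$ affine equations in $\omega$. A *test* is a signed sum of terms whose value at $\omega$ is $0$ or $1$.

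**Lemma 4.2 (Register Tests).** *For every non-nilpotent $G$, there are a prime $\ell$ dividing $|G|$ and an element $h\in G$ with the following property. For each $m$ there is an element $\xi\ne1$ such that any test with $t$ terms can be converted, without knowing $\omega$ and in time $\mathrm{poly}(t,D,2^m)$, into a word with product $\xi^{\text{value of the test}}$. The word consists of fixed elements of $G$ and instructions $h^{\pm\omega_i}$. For $S_3$, $\ell=2$.*

With $m=O(\log n)$, tests can decrypt LPN ciphertexts by majority vote. Encryption is the obstacle, because it consumes noise.

We exploit sparsity. A block of $L$ noise symbols has a description of about $\sqrt L$ bits, and each symbol is a short sum of products of two description bits. A test can therefore use noise whose description lies encrypted on the tape. Those $L$ symbols pay for $L$ encrypted gates, which is more than enough to compute two new descriptions. The supply doubles at each level of a binary tree, and each query follows its own path.

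**Proposition 4.3 (Hidden Evaluation).** *Assume $\mathrm{LPN}_\ell$, and let $\Phi_n(\sigma,u)$ be polynomial-time constructible Boolean circuits. There are a randomized polynomial-time encoding $\sigma\mapsto\omega$ and a deterministic polynomial-time procedure $\mathsf{Eval}(u)$ that accesses $\omega$ only through tests with $m=O(\log n)$, such that:*

1. *$\mathsf{Eval}(u)$ always returns $\Phi_n(\sigma,u)$.*
2. *The test results can be efficiently simulated from the pairs $(u,\Phi_n(\sigma,u))$. Polynomial-size distinguishers have negligible advantage, even if they know $\sigma$ and choose the queries adaptively.*

One hidden circuit with a fixed input length suffices for unbounded computation.

**Lemma 4.4 (Sealed Execution).** *Assume that PRFs exist. There are polynomial-time constructible circuits $\Phi_n$, a randomized polynomial-time encoding $P\mapsto\sigma$, and a deterministic driver with oracle $\Phi_n(\sigma,\cdot)$. The driver halts exactly when $P$ does and then outputs $P(z)$, in time $(n+|z|+t_P(z))^{O(1)}$. On adaptively chosen inputs, the oracle's answers can be simulated from $\mathsf{IO}_P$ in the sense of Definition 2.3.*

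Appendices C–E prove these three statements and combine them.

### 4.2 Consequences for Learning

**Corollary 4.5 (No Advantage from Watching).** *Assume $\mathrm{LPN}_2$, and consider any polynomial-time learner that predicts outputs after seeing annotated PTOs of the compiled three-valued experts. Some polynomial-time learner that sees only outputs and running times has the same expected test error, up to a negligible amount. This holds for every sequence of programs and all distributions on inputs of polynomially bounded length and running time.*

**Corollary 4.6 (Sharp Thresholds).**

1. *Under $\mathrm{LPN}_2$, an opaque compiler into agents with $w$-valued registers exists if and only if $w\ge3$.*
2. *Let $G$ be a transitive permutation group on $p^j\geq 2$ points, and assume $\mathrm{LPN}_\ell$ for the primes $\ell$ dividing $|G|$. An opaque compiler into $G$-agents exists if and only if $G$ is not a $p$-group.*

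## 5 Conclusion

A demonstration that omits one bit of state can always be learned efficiently from counterexamples. Under LPN, a demonstration that omits one trit may convey nothing beyond its answer and running time, whichever algorithm it executes. An explanation of efficient learning from PTOs must therefore use some property of the expert beyond its size. Stronger access is another way out, since feeding the controller arbitrary observations gives the membership queries of Angluin (1987). We leave open the nilpotent groups that are not $p$-groups, starting with $\mathbb Z_6$.

## Organization of the Appendix

- **Appendix A** discusses earlier work and credits the ideas that we reuse.
- **Appendix B** gives the two learning algorithms.
- **Appendix C** implements tests in the register.
- **Appendix D** proves hidden evaluation.
- **Appendix E** assembles the compiler and derives the corollaries.

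## A Related Work

**Learning from Traces.** Malach (2024) and Joshi et al. (2025) obtain efficient learning from complete chains of thought. Papazov and Flammarion (2025) show that PTOs permit identification in the limit but admit no polynomial-mass characteristic sets. Charikar et al. (2026) study succinct trace annotations for identification in the limit. We compare the *computational* value of traces with that of input–output data, for every program.

**Small-Width Automata.** Kearns and Valiant (1994) and Daniely and Vardi (2021) prove cryptographic hardness of learning automata. Ergün et al. (1995) and Bshouty et al. (1998) learn classes of width-two branching programs, and the former relate width three to DNF learning. Our threshold echoes theirs. In our setting the environment controls the order and repetition of unknown instructions, and the negative side is a simulation theorem. Gavaldà et al. (2006) study the learnability of programs over monoids. The algebraic ideas behind Theorem 3.2 and Lemma 4.2 come from the theory of programs over groups (Barrington et al., 1990).

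**Encrypted Computation.** Encrypting a visible trace is an established idea. Goldreich and Ostrovsky (1996) protect software with a trusted processor that evaluates cryptographic functions internally, and Goyal et al. (2010) use stateless hardware tokens. Lemma 4.4 follows this line of work. The closest recent work is Karchmer (2026), who studies computations hidden from a monitor inside a chain of thought and relates such hiding to pseudorandomness. Our contribution is to reduce the hidden working memory to three values, with a deterministic expert and a polynomial hardness assumption, and to prove that three is optimal.

**Ingredients.** We use LPN encryption (Gilbert et al., 2008), the tree of Goldreich et al. (1986), and the degree-two compression of sparse errors from Jain et al. (2021). Boneh et al. (2018) propose weak PRF candidates computable in width three, based on new conjectures about mixed moduli. Proposition 4.3 relies on LPN instead, by spreading the work over many encrypted steps.

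## B Exact Learning

Up to the first incorrect response in a counterexample, the learned controller and the expert see the same letters. Both learners update on that response alone.

### B.1 Proof of Theorem 3.1

Identify $R$ with $\mathbb F_2$. Each update is either a *reset* $r\mapsto\rho_a$ or a *shift* $r\mapsto r+\nu_a$. Start every history with a dummy letter $\triangleright$, regarded as a reset to the initial value.

**Stored Data.** The learner keeps:

- for each letter $a$, a list $Y_a$ of distinct responses, written $y_a^0,y_a^1$ in order of arrival;
- a set $J$ of suspected resets, initially $\mathcal A\cup\{\triangleright\}$;
- for each $j\in J$, a linear system over $\mathbb F_2$ in the $2N+1$ unknowns $\rho,(\nu_a),(\kappa_a)$, together with one solution.

The lists and systems start empty.

**Controller.** Suppose the history is $\triangleright a_1\cdots a_{t-1}$ and the current letter is $a$. If $Y_a$ is empty, stop. If $Y_a$ has one entry, respond with it. Otherwise, let $j$ be the last letter of the history that belongs to $J$, and let $i$ be its position. Evaluate
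$$\rho+\nu_{a_{i+1}}+\dots+\nu_{a_{t-1}}+\kappa_a \tag{1}$$
at the solution of system $j$. If the value is $\beta$, respond with $y_a^\beta$. The controller remembers only the control, the letter $j$ and a running parity, which gives the stated number of states.

**Update.** If the expert's response is absent from $Y_a$, append it. Otherwise $Y_a$ has two entries and the expert responded $y_a^{\beta'}$. Add to system $j$ the equation stating that (1) equals $\beta'$. Choose a new solution if one exists, and delete $j$ from $J$ if none does.

**True Resets Stay in $J$.** Once $Y_a$ has two entries, there is a fixed bit $\kappa_a$ with $\psi_a(r)=y_a^{r+\kappa_a}$. Suppose that no true reset has been deleted so far, and that a true reset $j$ receives an equation. The letters after position $i$ lie outside $J$, so they are shifts. The true values $\rho_j,\nu_a,\kappa_a$ therefore satisfy this equation, just as they satisfied the earlier equations of system $j$. So $j$ stays. In particular, $\triangleright$ stays, and the controller is always defined.

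**Counting.** At most $2N$ counterexamples extend a list. Every other counterexample adds an equation that the current solution violates, so it strictly shrinks an affine solution space. This happens at most $2N+2$ times per system. The total is at most $2N+(N+1)(2N+2)\le2(N+2)^2$. ∎

### B.2 Proof of Theorem 3.2

Write the permutation matrix of $\varphi_a$ over $\mathbb F_p$ as $I+X_a$. A $p$-group of matrices in characteristic $p$ is simultaneously unitriangular, so every product of $w$ matrices $X_a$ vanishes.

Let $f$ be the vector that counts, modulo $p$, the occurrences of each word of length less than $w$ as a scattered subsequence of the history. It has at most $wN^{w-1}$ coordinates and can be updated letter by letter. Expanding the product of the matrices $I+X_{a_i}$ shows that the one-hot vector of the register is linear in $f$. Hence, for each next letter $a$, the one-hot vector of the response is linear in $f$.

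For each $a$, the learner stores vectors $f$ with their responses. If the current vector is a linear combination of stored ones, the same combination of stored responses gives the correct response. Otherwise the controller stops. Every counterexample adds a linearly independent vector for some letter, so there are at most $N\cdot wN^{w-1}$ counterexamples. ∎

## C Register Tests

*Proof of Lemma 4.2.* Choose a minimal non-nilpotent subgroup of $G$. By Schmidt's theorem (Robinson, 1996, 9.1.9), it has the form $U\rtimes\langle h\rangle$, where $U$ is a $p$-group and $h$ has $\ell$-power order for a prime $\ell\ne p$. The proper subgroup $U\langle h^\ell\rangle$ is nilpotent, so $h^\ell$ centralizes $U$. The element $h$ does not. For $S_3$, the group $U$ consists of the rotations and $h$ is a transposition.

Let $V$ be the Frattini quotient of $U$, a vector space over $\mathbb F_p$. By Burnside's theorem, a nontrivial automorphism of $U$ of order coprime to $p$ acts nontrivially on $V$ (Gorenstein, 1968, Theorem 5.1.4). Thus $h$ induces a linear map $\theta$ of order $\ell$. Since $\ell\neq p$,
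$$V=\ker(\theta-1)\oplus\operatorname{im}(\theta-1).$$
The second summand is nonzero, and $\theta^k-1$ is invertible on it whenever $k\not\equiv0\pmod\ell$. Choose $g\in U$ whose image $\bar g$ is a nonzero element of this summand.

With $[x,y]=x^{-1}y^{-1}xy$, consider the iterated commutator
$$[\cdots[[g,h^{k_1}],h^{k_2}],\dots,h^{k_q}]. \tag{2}$$
It depends only on the exponents modulo $\ell$, and it equals $1$ if any exponent vanishes modulo $\ell$. Otherwise its image $\prod_i(\theta^{k_i}-1)\bar g$ is nonzero, so it differs from $1$.

Pad a given term to exactly $m$ equations $f_1=\dots=f_m=0$. In (2), use the $m(\ell-1)$ exponents $f_i(\omega)-k$, for $1\le i\le m$ and $1\le k<\ell$, in a fixed order. If some $f_i(\omega)\neq0$, an exponent vanishes and the result is $1$. Otherwise the result is a fixed element $\xi\ne1$ that depends only on $m$.

A power of $h$ with exponent congruent to $f_i(\omega)-k$ is a word of $O(D)$ instructions. Reversing a word and inverting its instructions gives its inverse. Hence (2) is a word of length $O(2^{\ell m}D)$. Concatenate these words for the positive terms and their inverses for the negative terms. The product is $\xi$ raised to the value of the test. ∎

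## D Hidden Evaluation

We prove Proposition 4.3. Set $B=2\lceil\log_2n\rceil+1$ and $m=4B+1$.

### D.1 Handles and Noise Sheets

A *handle* for a bit $\beta$ is a known list of $B$ affine forms in $\omega$, more than half of which take the value $\beta$. Constants and Boolean coordinates of $\omega$ have handles that repeat a single form.

Any Boolean function of at most $m$ forms is a sum of at most $\ell^m=n^{O(1)}$ terms, one for each accepted tuple of values. In particular, one test *opens* a handle by revealing its bit.

Let $L$ be a power of four with $n^2\le L\le n^{O(1)}$, to be fixed below. Identify $[L]$ with $[\sqrt L]^2$. A *sheet* is a matrix $E\in\mathbb F_\ell^{B\times L}$ with at most $n$ nonzero entries in each row and fewer than $B/2$ in each column.

The *seed* of a sheet contains two Boolean vectors $X^{b,j}$ and $\tilde X^{b,j}$ for each row $b$ and each $j\le n$. If the $j$-th listed nonzero entry of row $b$ has column $(\alpha,\alpha')$ and value $e$, these are the indicator vectors of $(\alpha,e)$ and of $\alpha'$. If there is no such entry, both are zero. For $e\ne0$,
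$$\mathbf 1\big[E(b,(\alpha,\alpha'))=e\big]=\sum_{j=1}^n X^{b,j}_{\alpha,e}\,\tilde X^{b,j}_{\alpha'} . \tag{3}$$

**Lemma D.1 (Sampling a Sheet).** *There is a polynomial-time constructible circuit with $n^{O(1)}$ input coins and $n^{O(1)}\sqrt L$ gates that always outputs the seed of a sheet. These exponents do not depend on $L$. On uniform coins, the sheet is negligibly far from a matrix of independent LPN noise of rate $1/L$.*

*Proof.* For each row, draw a weight from $\mathrm{Binomial}(L,1/L)$, capped at $n$, using a hard-wired table with $n$ bits of precision. Draw $n^2$ uniform columns and keep the first distinct ones, up to that weight. Give each a nonzero value derived from $n$ further coins. If some column is used by at least $B/2$ rows, discard all entries.

These steps handle $n^{O(1)}$ numbers of at most $n$ bits. Writing out the indicator vectors takes $n^{O(1)}\sqrt L$ gates.

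A row of true noise has more than $n$ nonzero entries with probability at most $1/n!$. The $n^2$ draws contain fewer than $n$ distinct columns with probability at most $n2^{-n}$. Rounding contributes $n^{O(1)}2^{-n}$. Finally, true noise has a column with at least $B/2$ nonzero entries with probability at most
$$L\,2^BL^{-B/2}\le 8n^{3-\log_2n}.$$
All these quantities are negligible. ∎

### D.2 The Tree of Supplies

Let $k=|u|$ and $d=L^{c_0}$. Each node $v\in\{0,1\}^{\le k}$ has a *supply*, consisting of a vector $a_v\in\mathbb F_\ell^d$ and $d$ sheets. Placed side by side, the sheets form a matrix $E_v\in\mathbb F_\ell^{B\times dL}$.

A supply is computed from coins. Each coordinate of $a_v$ reduces an $n$-bit number modulo $\ell$, and each sheet applies Lemma D.1 to its own coins. The root uses uniform coins. A node $v$ of depth $i+1$ uses $F_{K_i}(v,j)$ as its $j$-th coin, where $F$ is a PRF and $K_0,\dots,K_{k-1}$ are independent keys.

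Each node also has a *task*, which is a circuit with gates of fan-in two.

- At depth $i<k$, the task takes $K_i$ and computes the vectors and seeds of both children.
- At a leaf $u$, the task takes $\sigma$ and computes $\Phi_n(\sigma,u)$.

Choose $c_1\geq 1$ so that $\Phi_n$ has at most $n^{c_1}$ gates, one coordinate of a vector costs at most $n^{c_1}$ gates, and one seed costs at most $n^{c_1}\sqrt L$ gates. These costs include the PRF evaluations. A coin index has $O(\log n)\le n$ bits, so $c_1$ can be chosen independently of $L$.

Now let $L$ be the least power of four with $\sqrt L\ge4n^{c_1}$. Every task then has at most
$$2d\big(n^{c_1}\sqrt L+n^{c_1}\big)\le dL$$
gates. Thus $E_v$ provides one column of noise for each gate.

The secret $\omega$ contains the bits of $\sigma$, of the keys $K_i$, and of the root's vector and seeds. It also contains independent uniform vectors $s_{i,b,g}\in\mathbb F_\ell^d$ for $0\le i\le k$, $b\le B$ and $g\le dL$. Its length is polynomial in $n$.

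### D.3 The Procedure

$\mathsf{Eval}(u)$ opens the root's vector and visits the prefixes of $u$ in order. On reaching a node $v$ of depth $i$, it knows $a_v$. It also holds handles for the seeds of $v$ and for the inputs of the task.

It processes the gates in topological order. For gate $g$, whose value is the bit $\beta_{v,g}$, it learns the $B$ symbols
$$\gamma_{v,b,g}=\beta_{v,g}+\langle s_{i,b,g},a_v\rangle+E_v(b,g),\qquad b\le B. \tag{4}$$

To see that tests suffice, put $Z=\beta_{v,g}+\langle s_{i,b,g},a_v\rangle$. This is a function of $2B+1$ forms, namely two input handles and one inner product. Let $\pi_{e,j}$ be the $j$-th product in (3) for the entry $E_v(b,g)$. It is a function of the $2B$ forms in two seed handles. At most one $\pi_{e,j}$ is nonzero, so for every $y\in\mathbb F_\ell$,
$$\mathbf 1[\gamma_{v,b,g}=y]=\mathbf 1[Z=y]+\sum_{e\ne0}\sum_{j=1}^n\pi_{e,j}\big(\mathbf 1[Z=y-e]-\mathbf 1[Z=y]\big).$$
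Every product here is a Boolean function of at most $4B+1=m$ forms. The right side is therefore a test with polynomially many terms. The procedure runs it for all $\ell$ values of $y$.

The forms $\gamma_{v,b,g}-\langle s_{i,b,g},a_v\rangle$, for $b\le B$, are now known. They form a handle for $\beta_{v,g}$, because each column of a sheet has fewer than $B/2$ nonzero entries.

After an internal task, the procedure opens $a_{v0}$ and $a_{v1}$ and keeps the handles for the next node's seeds. After the leaf task, it opens $\Phi_n(\sigma,u)$. Every supply consists of valid sheets, whatever its coins. Hence every handle is correct, which proves part 1.

### D.4 Simulation

The test results encode exactly the symbols (4), the opened vectors, and the output. Revisiting a node repeats the same results. The simulator draws all symbols and vectors uniformly, remembers them by node, and inserts the given output.

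Call a supply *ideal* if $a_v$ is uniform and $E_v$ consists of independent LPN noise, all drawn independently of everything else. For $0\le i\le k+1$, define the experiment $H_i$ as follows:

- nodes of depth at most $i$ have ideal supplies, and deeper nodes use the PRFs;
- symbols at depths less than $i$ are independent and uniform;
- all other symbols are computed directly from (4);
- the output is $\Phi_n(\sigma,u)$.

By part 1 and Lemma D.1, the real experiment is negligibly far from $H_0$. The simulator produces $H_{k+1}$. We pass from $H_i$ to $H_{i+1}$ in two steps.

**Replacing the Symbols at Depth $i$.** The gate values at this depth depend only on $v$ and on $K_i$, or on $\sigma$ at a leaf. The noise $E_v$ and the vectors $s_{i,b,g}$ occur only in the symbols (4) of depth $i$. In particular, the parent's symbols, which formerly encrypted the seeds of $v$, are already uniform.

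Replace the masks $\langle s_{i,b,g},a_v\rangle+E_v(b,g)$ by uniform values, one pair $(b,g)$ at a time. A distinguisher for one replacement breaks $\mathrm{LPN}_\ell$. The reduction takes a new challenge sample $(a,y)$ whenever a new depth-$i$ vector is needed. It sets $a_v=a$ and uses $y$ as the mask for $(b,g)$. It samples everything else itself. After these replacements, the depth-$i$ symbols are uniform and independent of the gate values.

**Replacing the Supplies at Depth $i+1$.** Suppose $i<k$. The key $K_i$ now occurs only through the coins of depth $i+1$. PRF security replaces these coins by uniform ones. Lemma D.1 and the negligible bias of reduction modulo $\ell$ then make the supplies ideal.

Each reduction generates only the polynomially many nodes that the distinguisher reaches, so adaptive queries cause no difficulty. There are polynomially many replacements, and the total advantage is negligible. This proves part 2. ∎

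## E Assembling the Compiler

### E.1 Proof of Lemma 4.4

Encode a tape cell by an $n$-bit string that records its symbol and, if the head is present, the state of $P$. Use fixed codes for the initial and halting states. One step of $P$ updates each cell by a local rule applied to that cell and its two neighbors.

Let $\sigma$ consist of the transition table, padded to $n$ states, and a key $K$ for a PRF with $n$-bit outputs. Put $\mathrm{pad}(\tau)=F_K(\tau,\texttt{pad})$ for a *nonce* $\tau\in\{0,1\}^n$. A *sealed cell* with content $\chi$ is a pair $(\tau,\chi\oplus\mathrm{pad}(\tau))$.

The circuit $\Phi_n$ offers five operations.

| Operation | Answer |
|---|---|
| $\mathsf{Next}(\tau,x)$, for $x\in\{0,1,\bot\}$ | $F_K(\tau,x)$ |
| $\mathsf{Seal}(\tau,\chi)$ | $\chi\oplus\mathrm{pad}(\tau)$ |
| $\mathsf{Step}(\tau,\text{three sealed cells})$ | the updated middle cell, XORed with $\mathrm{pad}(\tau)$ |
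| $\mathsf{Halt}(\text{sealed cell})$ | whether the cell carries the halting state |
| $\mathsf{Read}(\text{sealed cell})$ | the cell's tape symbol |

**Driver.** Start with $\tau=0^n$, and replace $\tau$ by $\mathsf{Next}(\tau,z_i)$ for each input bit. Before every later call to $\mathsf{Seal}$ or $\mathsf{Step}$, replace $\tau$ by $\mathsf{Next}(\tau,\bot)$. Seal one blank cell and the $|z|$ cells of the initial configuration.

In round $t$, the driver holds sealed cells $0,\dots,|z|+t-1$ of the configuration after $t$ steps. All other cells are blank and have no head. The driver calls $\mathsf{Halt}$ on cell $0$.

- If $P$ has not halted, it computes cells $0,\dots,|z|+t$ of the next configuration with $\mathsf{Step}$. The sealed blank stands in for missing neighbors.
- If $P$ has halted, it reads cells until it reaches a blank or the end of the row, and outputs the resulting word.

Unsealing is correct for every key, even if nonces collide. This proves exactness and the time bound.

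**Simulation.** Replace $F_K$ by a random function. Each nonce is indexed by a word in $\{0,1\}^*\bot^*$, namely the sequence of arguments $x$ that produced it. Among polynomially many visited words, two receive the same nonce with negligible probability.

Barring this event, every new answer of $\mathsf{Next}$ is uniform. Each word $z\bot^j$ seals one fixed cell of the computation on $z$, under its own independent pad. The answers of $\mathsf{Seal}$ and $\mathsf{Step}$ are therefore independent and uniform, apart from repetitions of the same word.

The simulator draws these answers and remembers them by word. It answers $\mathsf{Halt}$ from the running time and $\mathsf{Read}$ from the output. Within $b$ steps the driver reaches at most round $b$, so $\mathsf{IO}_P(z,b)$ suffices. ∎

### E.2 Proof of Theorem 4.1

Encode $P$ as $\sigma$ by Lemma 4.4, and encode $\sigma$ as $\omega$ by Proposition 4.3. Run the driver, answering its oracle calls with $\mathsf{Eval}$.

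Take $\xi$ from Lemma 4.2, and start the register at a value $r_0$ that $\xi$ moves. To perform a test, apply its word and inspect whether the register equals $r_0$. If it does not, apply $\xi^{-1}$. The register thus returns to $r_0$ after every test.

We obtain one deterministic algorithm that takes $n$ and $z$, issues register instructions, and receives test results. Implement it as a one-tape machine over a fixed alphabet, running on one row of the grid. Add three kinds of control states:

- $O(n)$ states that write $n$ in unary;
- a binary tree of $O(D)$ states that reads an instruction from the tape and applies it to the register;
- an inspection state whose next control records whether the register equals $r_0$.

Only the instructions $h^{\pm\omega_i}$ depend on $P$ or on the compiler's coins. Only the inspection state has a response that depends on the register. All updates lie in $G$, and the size and running time are polynomial. Exactness follows from Lemmas 4.2 and 4.4 and part 1 of Proposition 4.3.

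The annotated PTO is computed step by step from $n$, $z$ and the test results. Part 2 of Proposition 4.3 replaces these results by a simulation that uses only the answers of $\Phi_n(\sigma,\cdot)$. Lemma 4.4 then replaces those answers by a simulation that uses only $\mathsf{IO}_P$. The composition is the required simulator. ∎

### E.3 Proofs of the Corollaries

*Proof of Corollary 4.5.* Run the given learner on simulated traces. Suppose the two expected test errors differ non-negligibly. For infinitely many $n$, some fixed draw of the training inputs and the test input achieves that difference. A circuit with these inputs and the correct test output hard-wired distinguishes real traces from simulated ones. This contradicts Theorem 4.1. ∎

*Proof of Corollary 4.6.* We first show that no opaque compiler targets a class that is exactly learnable in polynomial time with $M=n^{O(1)}$ counterexamples.

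Let $P$ compute one PRF bit, with a random hard-wired key, on inputs of length $\lfloor n^\epsilon\rfloor$. For a small constant $\epsilon>0$, the program has at most $n$ states. Pad its running time so that it depends on neither the key nor the input.

Draw $8M+n$ uniform inputs. On each one, run the learner's current controller for the compiler's time bound to predict the output. Then request the trace and update the learner if the runs differ, ignoring any impossible update.

With real traces, at most $M$ predictions are wrong. With simulated traces, each prediction is computed from earlier PRF values only. Replace the PRF by a random function. The inputs are distinct except with negligible probability, so each prediction is wrong with conditional probability at least $1/2$. More than $M$ predictions are then wrong, except with negligible probability. Fixing the key by averaging gives a sequence of programs that violates Definition 2.3.

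For part 1, Theorem 3.1 now excludes $w\le2$. Theorem 4.1 with $S_3$ covers $w\ge3$.

For part 2, Theorem 3.2 excludes $p$-groups. By Theorem 4.1, it remains to show that a nilpot transitive group on $p^j$ points is a $p$-group. Let $H$ be the product of its Sylow subgroups for primes other than $p$. Since $H$ is normal, its orbits have a common size, which divides both $p^j$ and $|H|$. That size is $1$, so $H$ is trivial. ∎
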